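\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newcommand{\xc}{\mathcal{X}}
\newcommand{\yc}{\mathcal{Y}}
\newcommand{\qc}{\mathcal{Q}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\Xb}{\boldsymbol{X}}

\begin{document}

\title{A Short Proof of the Generalized Poor-Verd\'{u} Error Bound for Multihypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direct proof, a few lines long, is given for the generalized Poor-Verd\'{u} bound of Chen and Alajaji (2011). It covers the full statement: finitely or countably many hypotheses, any prior, any observation alphabet, any threshold $\alpha\in[0,1]$ and any tilting parameter $\theta\ge1$. The bound is a product of two numbers in $[0,1]$, and the proof shows that, once the observation is fixed, one of the two factors is by itself a lower bound on the error probability. The same argument gives a sharper inequality.

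Short proofs are also given for the companion results of Chen and Alajaji. These are a limit formula for the error probability when the optimal estimate is almost surely unique, and two upper bounds on the reliability function of finite-input channels, one of which is exact when decoding ties have probability zero for every codebook.
\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, Poor-Verd\'{u} bound, tilted distribution, maximum-a-posteriori estimation, channel reliability function.
\end{IEEEkeywords}

\section{Introduction}

In \cite{CA11} (see also \cite{CA12}), Chen and Alajaji study the smallest probability of error $P_e$ with which a discrete random variable $X$ can be guessed from an arbitrary observation $Y$. Their main theorem states that
\begin{equation}\label{intro-bound}
P_e\ge(1-\alpha)\Pr\left[P^{(\theta)}_{X|Y}(X|Y)\le\alpha\right]
\end{equation}
for all $\alpha\in[0,1]$ and $\theta\ge1$, where $P^{(\theta)}_{X|Y}$ is the posterior distribution raised to the power $\theta$ and renormalized. The case $\theta=1$ is due to Poor and Verd\'{u} \cite{PV95}, and it sharpens the converse on which Verd\'{u} and Han base their general capacity formula \cite{VH94}.

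The proof of \eqref{intro-bound} in \cite{CA11} has four steps. The posterior probabilities are sorted and matched with their tilted versions. The largest tilted probability is shown to be monotone in $\theta$. The probability of the event complementary to that in \eqref{intro-bound} is bounded below by a truncated mean of the largest posterior probability. The truncation is then removed with the auxiliary inequality
\begin{equation}\label{aux}
u\le\alpha+(1-\alpha)\,u\,\oneb(u>\alpha),\qquad 0\le u\le1,
\end{equation}
taken from \cite{PV95}, where $\oneb(\cdot)$ is the indicator function.

In later work, Vazquez-Vilar {\it et al.} \cite{VTGM16} recover the case $\theta=1$ from an exact expression for $P_e$ in terms of a binary hypothesis test, combined with a further lemma on such tests. Chang {\it et al.} evaluate the limit of \eqref{intro-bound} as $\theta\to\infty$ for finitely supported priors and small $\alpha$ \cite{CCAH20a}, and they show that it has the correct exponent on the binary symmetric channel \cite{CCAH20b}; both papers take \eqref{intro-bound} as given. The original argument is the simplest earlier proof of the full inequality that we know.

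In this work, we prove \eqref{intro-bound} by fixing the observation and asking whether the best guess itself has tilted probability at most $\alpha$. If it does not, the event in \eqref{intro-bound} forces an error. If it does, the guess is wrong with probability at least $1-\alpha$. The sorting, the complementary event, the truncated mean and inequality \eqref{aux} all drop out. The one ingredient shared with \cite{CA11} is that tilting cannot decrease the largest probability, and we obtain this from a termwise comparison, without varying $\theta$.

Section~\ref{sec-bound} contains this proof, followed by the limit in $\theta$ and a refinement of the bound. Section~\ref{sec-ex} gives two examples, Section~\ref{sec-rel} treats the reliability function of finite-input channels, and Section~\ref{sec-con} concludes. Theorems~\ref{main}--\ref{exact} are results of \cite{CA11} and are numbered as there; our contribution is their proofs and the refinement \eqref{refined}. Logarithms are natural.

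\section{The generalized error lower bound for multihypothesis testing}\label{sec-bound}

Let $X$ take values in a finite or countably infinite set $\xc$, and let $Y$ take values in an arbitrary measurable space $\yc$. The maximum-a-posteriori (MAP) estimate $e(y)$ is a maximizer of $P_{X|Y}(\cdot|y)$, say the first one in a fixed enumeration of $\xc$. With $m(y)\triangleq P_{X|Y}(e(y)|y)>0$, the minimum error probability is
$$P_e=\Pr[X\ne e(Y)]=E[1-m(Y)].$$
We write the tilted posterior and its distribution function as
$$P^{(\theta)}_{X|Y}(x|y)\triangleq\frac{P_{X|Y}(x|y)^\theta}{\sum_{x'\in\xc}P_{X|Y}(x'|y)^\theta},
\qquad
T_\theta(\alpha)\triangleq\Pr\left[P^{(\theta)}_{X|Y}(X|Y)\le\alpha\right].$$

\begin{theorem}\label{main}
For all $\alpha\in[0,1]$ and $\theta\ge1$,
\begin{equation}\label{bound}
P_e\ge(1-\alpha)\,T_\theta(\alpha).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $y$. Write $p=P_{X|Y}(\cdot|y)$, $m=m(y)$ and $A=\{x:P^{(\theta)}_{X|Y}(x|y)\le\alpha\}$.

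If $e(y)\notin A$, then $1-m\ge p(A)$. If $e(y)\in A$, then $1-m\ge1-\alpha$, because
$$\alpha\ \ge\ \frac{m^\theta}{\sum_x p(x)^\theta}\ \ge\ \frac{m^\theta}{\sum_x m^{\theta-1}p(x)}\ =\ m.$$
Since $p(A)$ and $1-\alpha$ lie in $[0,1]$, both cases give $1-m\ge(1-\alpha)p(A)$. Averaging over $y$ yields \eqref{bound}.
\end{IEEEproof}

\medskip
We turn to large $\theta$. Let $\ell(y)\le1/m(y)$ be the number of maximizers of $P_{X|Y}(\cdot|y)$.

\begin{theorem}\label{limit}
For each $\alpha\in(0,1)$,
\begin{equation}\label{limit-formula}
\lim_{\theta\to\infty}T_\theta(\alpha)=1-E\big[\ell(Y)\,m(Y)\,\oneb(\alpha\ell(Y)<1)\big].
\end{equation}
In particular, the limit equals $P_e$ if $\ell(Y)=1$ almost surely.
\end{theorem}

\medskip\noindent
{\it Note:} The last assertion is \cite[Theorem~2]{CA11}, and \eqref{limit-formula} appears within its proof. The argument below needs no lemma on exchanging a limit with an infinite sum.

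\medskip
\begin{IEEEproof}
Fix $y$, and let $p$, $m$ and $A$ be as above. Let $D$ be the set of the $\ell=\ell(y)$ maximizers of $p$, and let $s$ be the largest value of $p$ outside $D$, with $s=0$ if $D=\xc$. This largest value is attained because $p$ is summable, so $s<m$. Hence, for $\theta>1$,
$$r_\theta\triangleq\sum_{x\notin D}\left(\frac{p(x)}{m}\right)^{\theta}\le\frac1m\left(\frac sm\right)^{\theta-1},$$
which tends to zero as $\theta\to\infty$. The tilted probability is $1/(\ell+r_\theta)$ at each point of $D$ and at most $r_\theta$ elsewhere. For all large $\theta$, therefore, $A=\xc\setminus D$ if $\alpha\ell<1$, and $A=\xc$ otherwise. Thus $p(A)\to1-\ell m\,\oneb(\alpha\ell<1)$, and bounded convergence gives \eqref{limit-formula}.
\end{IEEEproof}

\medskip
\begin{obs}
The two cases in the proof of Theorem~\ref{main} give more than \eqref{bound}. Since $e(y)$ also maximizes the tilted posterior, $e(y)\in A$ implies $p(A)=1$. The two cases thus combine into $1-m\ge p(A)-\alpha\,\oneb(e(y)\in A)$. Averaging, we get
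\begin{equation}\label{refined}
P_e\ge T_\theta(\alpha)-\alpha\Pr\left[\max_{x\in\xc}P^{(\theta)}_{X|Y}(x|Y)\le\alpha\right]
\end{equation}
for all $\alpha\in[0,1]$ and $\theta\ge1$. Bounding the last probability by $T_\theta(\alpha)$ returns \eqref{bound}, while bounding it by one, with $\theta=1$, gives the Verd\'{u}-Han bound. If $\ell(Y)=1$ almost surely and $0<\alpha<1$, this probability vanishes as $\theta\to\infty$, because $1/(1+r_\theta)\to1$. In that case \eqref{refined} becomes exact in the limit without sending $\alpha$ to zero.
\end{obs}

\medskip
\begin{obs}
The case split has a classical counterpart. The variables $Z_1=1-m(Y)$ and $Z_2=\oneb(X\ne e(Y))$ form a nonnegative martingale of mean $P_e$ when first $Y$ and then $X$ is revealed. Our two cases show that $P^{(\theta)}_{X|Y}(X|Y)\le\alpha$ implies $\max\{Z_1,Z_2\}\ge1-\alpha$. One can therefore also read \eqref{bound} as a consequence of Doob's maximal inequality $\lambda\Pr[\max\{Z_1,Z_2\}\ge\lambda]\le E[Z_2]$ \cite{doob} at the level $\lambda=1-\alpha$. The proof above does not rely on that inequality.
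\end{obs}

\section{Examples for the generalized Poor-Verd\'{u} bound}\label{sec-ex}

\subsection{Ternary Hypothesis Testing}

In the example used in \cite{PV95,CA11,VTGM16}, $X$ is uniform on $\xc=\yc=\{0,1,2\}$ and
$$\big[P_{Y|X}(y|x)\big]=\begin{bmatrix}0.40&0.27&0.33\\0.27&0.40&0.33\\0.33&0.27&0.40\end{bmatrix},$$
with rows indexed by $x$. The three posteriors are $(40,27,33)/100$, $(27,40,27)/94$ and $(33,33,40)/106$, so $e(y)=y$ and $P_e=0.6$.

Take $\theta=1$ and $\alpha=1/3$. In each posterior only the largest entry exceeds $\alpha$, so every $y$ falls under the first case of the proof of Theorem~\ref{main}, and $T_1(1/3)=0.6$. At these parameters \eqref{bound} gives $0.4$, whereas \eqref{refined} gives the exact value $0.6$.

\subsection{Binary Hypothesis with No Observation}

The proof of Theorem~\ref{main} uses $\theta\ge1$ only through $p(x)^\theta\le m^{\theta-1}p(x)$. To see that the assumption is needed, let $Y$ be constant and let $X$ have probabilities $m$ and $1-m$, where $1/2<m<1$. For $\theta>0$, choose
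$$\alpha=\frac{1}{1+\left((1-m)/m\right)^{\theta}},$$
so that $T_\theta(\alpha)=1$. If $\theta=1$, then $\alpha=m$ and \eqref{bound} is an equality. If $0<\theta<1$, then $\alpha<m$ and \eqref{bound} fails.

\section{Channel reliability function}\label{sec-rel}

We now derive the channel coding results of \cite{CA11}. There the threshold is $\alpha=e^{-n\gamma}$, and the rate offset $\gamma$ has to be removed afterwards. We choose the threshold so that no offset arises.

\subsection{Preliminaries}

A channel is an arbitrary sequence of transition kernels $W^n$ from $\xc^n$ to $\yc^n$, where $\xc$ is finite throughout this section. We write $W^n(y^n|x^n)$ for the density with respect to a measure that dominates the finitely many output distributions. We use the conventions $\log0=-\infty$ and $\sup\emptyset=0$.

An $(n,M)$ code $\mathcal C_n$ consists of an encoder $f:\{1,\dots,M\}\to\xc^n$ and a decoder $g:\yc^n\to\{1,\dots,M\}$. Its error probability is $P_e(\mathcal C_n)=\Pr[g(Y^n)\ne V]$, where the message $V$ is uniform and the channel input is $X^n=f(V)$.

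\begin{definition}[Reliability function \cite{PV95}]
For $R>0$, $E^\ast(R)$ is the supremum of $\liminf_{n}-\frac1n\log P_e(\mathcal C_n)$ over all sequences of $(n,M_n)$ codes with $\liminf_n\frac1n\log M_n>R$.
\end{definition}

\begin{definition}[\cite{CA11}]
For an input $X^n$ with output $Y^n$, put
$$j^{(\theta)}(x^n;y^n)\triangleq\log\frac{W^n(y^n|x^n)^\theta}{\sum_{\hat x^n}P_{X^n}(\hat x^n)W^n(y^n|\hat x^n)^\theta},
\qquad
\Lambda_n(\theta)\triangleq\Pr\left[j^{(\theta)}(X^n;Y^n)\le nR\right].$$
Let $\qc(R)$ be the set of input sequences $\Xb=\{X^n\}_{n\ge1}$ such that $X^n$ is uniform on a set of $M_n$ words and $\liminf_n\frac1n\log M_n>R$. Define
\begin{align*}
E^{(\theta)}_{\rm PV}(R)&\triangleq\sup_{\Xb\in\qc(R)}\liminf_{n\to\infty}-\frac1n\log\Lambda_n(\theta),\\
\bar E_{\rm PV}(R)&\triangleq\sup_{\Xb\in\qc(R)}\liminf_{n\to\infty}\lim_{\theta\to\infty}-\frac1n\log\Lambda_n(\theta).
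\end{align*}
\end{definition}

\begin{obs}
Let $\varepsilon_n(\Xb)$ be the MAP error probability in estimating $X^n$ from $Y^n$. Then
\begin{equation}\label{distinct}
E^\ast(R)=\sup_{\Xb\in\qc(R)}\liminf_{n\to\infty}-\frac1n\log\varepsilon_n(\Xb).
\end{equation}
Indeed, the right side is the supremum defining $E^\ast(R)$, restricted to optimally decoded codes with distinct codewords. The standard expurgation argument shows that this restriction costs nothing. Given a code sequence with a positive exponent, delete every message whose conditional error probability is at least $1/2$. By Markov's inequality, a fraction at least $1-2P_e(\mathcal C_n)\to1$ of the messages remains, so the asymptotic rate is unchanged. The average error probability does not increase, since the worst messages were deleted. The remaining codewords are distinct, because two messages sharing a codeword cannot both be decoded correctly with probability above $1/2$.
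\end{obs}

\subsection{Upper Bounds for the Channel Reliability Function}

\begin{theorem}\label{upper}
Let $\theta\ge1$. For every $(n,M)$ code, with $X^n=f(V)$, and every $\alpha\in[0,1]$,
\begin{equation}\label{code}
P_e(\mathcal C_n)\ge(1-\alpha)\Pr\left[j^{(\theta)}(X^n;Y^n)\le\log(M\alpha)\right].
\end{equation}
Moreover, $E^\ast(R)\le E^{(\theta)}_{\rm PV}(R)$ and $E^\ast(R)\le\bar E_{\rm PV}(R)$ for every $R>0$.
\end{theorem}

\begin{IEEEproof}
The posterior probability of message $v$ is proportional to $W^n(y^n|f(v))$. Hence, almost surely,
\begin{equation}\label{identity}
P^{(\theta)}_{V|Y^n}(V|Y^n)=\frac1M\exp\left\{j^{(\theta)}(X^n;Y^n)\right\}.
\end{equation}
No decoder outperforms the MAP rule, so Theorem~\ref{main} applied to $(V,Y^n)$ gives \eqref{code}.

Now let $\Xb\in\qc(R)$, regard the support of $X^n$ as a codebook, and set $\alpha_n=e^{nR}/M_n$. Then $\alpha_n\to0$, and \eqref{identity} shows that
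\begin{equation}\label{match}
\Lambda_n(\theta)=T_\theta(\alpha_n),
\end{equation}
where $T_\theta$ refers to the pair $(X^n,Y^n)$. Once $\alpha_n\le1/2$, Theorem~\ref{main} gives $\varepsilon_n(\Xb)\ge\frac12\Lambda_n(\theta)$ for all $\theta\ge1$. The same inequality holds for the limit in $\theta$, which exists by Theorem~\ref{limit}. Inserting these two inequalities into \eqref{distinct} proves the two upper bounds.
\end{IEEEproof}

\subsection{Characterization of the Reliability Function for Channels without Ties}

\begin{theorem}\label{exact}
Suppose that, for every $n$ and every input uniform on a subset of $\xc^n$, the maximum likelihood estimate within that subset is almost surely unique. Then $E^\ast(R)=\bar E_{\rm PV}(R)$ for every $R>0$. The assumption holds for the finite-input additive white Gaussian noise channel with noise variance $\sigma^2>0$.
\end{theorem}

\medskip\noindent
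{\it Note:} This combines Theorem~4 and Corollary~1 of \cite{CA11}. As noted there, if the integral of $W^n(\cdot|x^n)^\theta$ is finite and independent of $x^n$, as in the Gaussian case, then $j^{(\theta)}$ is the information density of the tilted channel. To see this, divide the numerator and denominator in its definition by that integral.

\medskip
\begin{IEEEproof}
For a uniform input, the maximum likelihood and MAP rules coincide. By \eqref{match} and Theorem~\ref{limit}, each $\Xb\in\qc(R)$ therefore satisfies $\lim_{\theta\to\infty}\Lambda_n(\theta)=\varepsilon_n(\Xb)$ for all large $n$. The equality now follows from \eqref{distinct}.

On the Gaussian channel, a tie requires the output to be equidistant from two distinct codewords. Such outputs lie in finitely many hyperplanes of $\mathbb R^n$, and these have probability zero because $Y^n$ has a Lebesgue density.
\end{IEEEproof}

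\section{Conclusion}\label{sec-con}

The generalized Poor-Verd\'{u} bound reduces to one statement about each observation: the conditional error probability is at least the smaller of $1-\alpha$ and the conditional probability of the event in the bound. This proves the bound for all $\alpha\in[0,1]$ and $\theta\ge1$, and keeping track of which case occurs gives the refinement \eqref{refined}. For finite-input channels, the threshold $e^{nR}/M_n$ carries the bound and its limit in $\theta$ directly to the reliability function. The resulting expressions are multi-letter, and we do not address their evaluation in single-letter form.

\end{document}
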